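# Subspace-Smoothing Based Federated Meta-Learning without Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge nodes with few samples can learn quickly when they share a meta-model that is regularized toward earlier knowledge. Yue et al. proved that such a model can be trained to an $\epsilon$-stationary point in $O(\epsilon^{-2})$ communication rounds, provided that every loss has bounded gradients and a Lipschitz Hessian. We remove the Hessian condition altogether and, for nonnegative losses, the gradient bound as well. The meta-objective is then nonsmooth. The best dimension-free guarantee we know of for this setting is the generic bound of $O(\delta^{-1}\epsilon^{-3})$ rounds for a $(\delta,\epsilon)$-Goldstein stationary point.

We devise a Hessian-free algorithm, Sub-FedMeta, that needs only $O(I^{1/4}\delta^{-1}\epsilon^{-3/2})$ rounds for $I$ nodes and $\delta=O(\epsilon)$, whatever the model dimension and task dissimilarity. We also show that zero-respecting protocols need $\Omega(\delta^{-1}\epsilon^{-3/2})$ rounds, even with unlimited local computation. Hence our rate is optimal in this class for every fixed $I\ge2$. When the Hessians are Lipschitz, the algorithm recovers the $O(\epsilon^{-2})$ guarantee.

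## 1 Introduction

Devices at the network edge often have to fit a model from a handful of samples. Federated meta-learning helps them by training, across many nodes, an initialization from which one gradient step adapts well to a new task. Yue et al. [1] added a Bregman regularizer that retains the knowledge in a prior model. Their main theorem states that an inexact ADMM method finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-2})$ rounds, with no similarity assumption on the tasks.

That theorem requires Lipschitz Hessians, because the meta-gradient contains the Hessian of the support loss. The requirement excludes the Huber loss, the squared hinge loss and the ELU activation, whose second derivatives jump. Without it, the meta-objective need not be differentiable. For example, the support loss $\frac12\max\{\theta,0\}^2$ and the query loss $\frac12(\theta-1)^2$ produce a kink at $\theta=0$.

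One can treat the meta-objective as an arbitrary Lipschitz function. This costs $O(\delta^{-1}\epsilon^{-3})$ rounds for a $(\delta,\epsilon)$-Goldstein stationary point [8–10] and requires Hessian-vector products. We use more structure. At each node, the nonsmooth part is locally a derivative of a smooth function in *one known direction*. Averaging over the span of these $I$ directions therefore smooths the objective in all $n$ coordinates, up to a small error. The main difficulty is that this span moves with the iterate and can be arbitrarily ill-conditioned.

Our contributions are the following.

- We devise Sub-FedMeta and prove that it needs $O(I^{1/4}\delta^{-1}\epsilon^{-3/2})$ rounds when the losses merely have Lipschitz gradients (Theorem 1). For fixed $I$ and $\delta\asymp\epsilon$, this improves the generic $\epsilon^{-4}$ to $\epsilon^{-5/2}$. The number of local gradient evaluations stays within a logarithmic factor of the generic order.
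- We recover the communication bound of [1] as a special case, deterministically, with $O(n)$ cost per round and under weaker assumptions (Corollary 1).
- We prove a lower bound that matches Theorem 1 up to a factor $O(I^{1/4})$ (Theorem 2). It also shows that some relaxation of stationarity is necessary: without Hessian regularity, finding a point with small gradient can take exponentially many rounds (Corollary 2).

## 2 Related Work

**Meta-Learning.** MAML is due to Finn et al. [2]. Fallah et al. [3] analyze it for nonconvex losses and introduce a finite-difference, Hessian-free variant. Ji et al. [4] treat several adaptation steps. Both analyses assume Lipschitz Hessians.

**Federated Meta-Learning.** The analyses of Per-FedAvg [5], the memory-based methods of [6] and ADMM-FedMeta [1] also assume Lipschitz Hessians. AugFL [7] develops the approach of [1] for pretrained models. We are not aware of a complexity analysis specific to the MAML objective that allows discontinuous Hessians.

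**Nonsmooth Optimization.** A Goldstein stationary point of a Lipschitz function can be found with $O(\delta^{-1}\epsilon^{-3})$ gradient queries [8–10], and Kornowski [11] proved this query bound optimal for zero-respecting algorithms. Decentralized methods have the same dependence on $\delta$ and $\epsilon$ [12, 13]. Isotropic randomized smoothing produces Goldstein subgradients, but its smoothness constant grows like $\sqrt n$ [14]. Our smoothing is a low-rank version of it, and our estimator is a randomly shifted version of the finite difference in [3].

Our inner loop is the online-to-nonconvex conversion of Cutkosky et al. [10], run with an extragradient learner [15]. Predicting the gradient at an extrapolated point, and cancelling the prediction error against the negative term of the regret bound, appears in Patitucci et al. [16].

**Lower Bounds.** We use monotone zero-chains, following Carmon et al. [17]. Monotonicity is also what controls convex combinations of gradients in [11]. Splitting a quadratic chain between two machines is due to Arjevani and Shamir [18], and such chains are used to slow down nonconvex instances in [19, 20]. Our additional task is to realize the hard function as a meta-objective, which we do with a multiscale tree.

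## 3 Federated Meta-Learning with Regularization and Nonsmooth Adaptation

### 3.1 Problem Formulation

There are $I$ nodes with weights $w_i>0$ summing to one. Node $i$ has a support loss $s_i=L_i(\cdot,\mathcal D_i^s)$ and a query loss $q_i=L_i(\cdot,\mathcal D_i^q)$ on $\mathbb R^n$. The platform holds $R(\theta)=\lambda D_h(\theta,\theta_p)\ge0$, where $\lambda\ge0$, $D_h$ is a Bregman divergence and $\theta_p$ is the prior model. For an adaptation step size $\alpha>0$, the problem of [1] is

$$
\min_\theta\ F(\theta)=\sum_{i=1}^I w_i\,q_i(\phi_i(\theta))+R(\theta),\qquad \phi_i(\theta)=\theta-\alpha\nabla s_i(\theta). \tag{1}
$$

We write $v_i(\theta)=\nabla q_i(\phi_i(\theta))$ and denote closed Euclidean balls by $\mathbb B(x,r)$.

### 3.2 A Subspace-Smoothing Based Algorithm

Fix accuracies $\delta,\epsilon>0$, a scale $\beta>0$ and integers $K,B,N\ge1$. Put

$$
\rho=\delta/2,\qquad \gamma=\epsilon/32,\qquad \eta=\rho/(\gamma K^2).
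$$

The algorithm works in epochs. An epoch starting at $x$ has three components.

- **Construction of the subspace.** Each node sends $v_i=v_i(x)$. The platform computes
$$
u_i=\frac{v_i}{\max\{\beta,\|v_i\|\}},\quad U=[u_1,\dots,u_I],\quad \Sigma=(\mathrm{Id}+U^\top U)^{1/2},\quad W=U\Sigma^{-1}.
$$
It broadcasts $W$ and sends node $i$ the unit vector $o_i=\Sigma e_i/\|\Sigma e_i\|\in\mathbb R^I$. Let $c_i=\max\{\beta,\|v_i\|\}\sqrt{1+\|u_i\|^2}$. Since $\|\Sigma e_i\|^2=1+\|u_i\|^2$,
$$
\|W\|\le1,\qquad v_i=c_iWo_i,\qquad c_i\le\sqrt2\,(\beta+\|v_i\|). \tag{2}
$$

- **Local estimation.** Let $\xi$ be uniform in the unit ball of $\mathbb R^I$. The chord through $\xi$ parallel to $o_i$ has midpoint $\xi^\perp=\xi-\langle\xi,o_i\rangle o_i$, half-length $\tau=\sqrt{1-\|\xi^\perp\|^2}$ and endpoints $\xi^\pm=\xi^\perp\pm\tau o_i$. Define
$$
H_i(\theta,\xi)=c_i\,\frac{\nabla s_i(\theta+\rho W\xi^+)-\nabla s_i(\theta+\rho W\xi^-)}{2\rho\tau}. \tag{3}
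$$
On receiving $(y,d)$, node $i$ returns the average $\hat H_i$ of $B$ fresh independent samples of $H_i(y+\varsigma d,\xi)$, where $\varsigma$ is uniform on $[0,1]$ and independent of $\xi$. In one round, the platform thus obtains
$$
\mathrm{Query}(y,d)=\nabla R(x)+\sum_iw_i(v_i-\alpha\hat H_i).
$$

- **Global update.** Let $\Pi$ be the projection onto $\mathbb B(0,\rho/K)$. Starting from $y_0=x$ and $z_0=0$, the platform computes, for $k=0,\dots,K-1$,
$$
\begin{aligned}
h_k&=\mathrm{Query}(y_k,z_k),& d_k&=\Pi(z_k-\eta h_k),\\
g_k&=\mathrm{Query}(y_k,d_k),& z_{k+1}&=\Pi(z_k-\eta g_k),\qquad y_{k+1}=y_k+d_k.
\end{aligned} \tag{4}
$$

> **Algorithm 1 (Sub-FedMeta).** Given $\theta^0$, for $t=0,\dots,N-1$:
> 1. Construct the subspace at $x=\theta^t$.
> 2. Run (4) and set $\bar g=\frac1K\sum_kg_k$.
> 3. If $\|\bar g\|\le\epsilon/2$, stop and return $x$. Otherwise set $\theta^{t+1}=y_K$.
>
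> If no epoch stops, return $\theta^N$.

An epoch takes $2K+1$ rounds. Apart from one broadcast of $W$ and the $o_i$, every message consists of at most two vectors in $\mathbb R^n$. A sample of (3) costs two gradient evaluations and $O(In)$ arithmetic operations.

## 4 Performance Analysis

We first bound the communication complexity of Sub-FedMeta and then prove a lower bound.

### 4.1 Convergence Analysis

Let $\partial F$ be the Clarke subdifferential [21]. The Goldstein subdifferential is the compact convex set

$$
\partial_\delta F(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial F(y).
$$

**Definition 1.** A point $x$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta F(x))\le\epsilon$. For $F\in C^1$, it is an *$\epsilon$-FOSP* if $\|\nabla F(x)\|\le\epsilon$.

If $\nabla F$ is $\nu$-Lipschitz, a $(\delta,\epsilon)$-stationary point is an $(\epsilon+\nu\delta)$-FOSP. Thus $\delta=O(\epsilon)$ is the regime that extends the criterion of [1].

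**Assumption 1 (Smoothness).** All $s_i$ and $q_i$ have $\mu$-Lipschitz gradients, and $D_h(\cdot,\theta_p)$ has a $\mu_r$-Lipschitz gradient.

**Assumption 2 (Initial Level Set).** There are $\Delta,\beta>0$ such that $F(\theta^0)-\inf F\le\Delta$ and

$$
\sum_iw_i\|v_i(\theta)\|\le\beta\quad\text{on}\quad\mathcal S=\{\theta:F(\theta)\le F(\theta^0)+\Delta\}.
$$

Both follow from Assumptions 1–2 of [1], which are applied there to support and query losses alike. Moreover, *Assumption 2 is automatic for nonnegative query losses.* In that case $\|\nabla q_i\|^2\le2\mu q_i$, so $\sum_iw_i\|v_i\|\le\sqrt{2\mu F}$. One may then take any positive $\Delta\ge F(\theta^0)$ and $\beta=2\sqrt{\mu\Delta}$.

To benefit from any additional regularity, let $\omega>0$ be a number with the following property. For each $i$ and each ball of radius $\delta$, there is a symmetric matrix $Q_i$ such that $\theta\mapsto\nabla s_i(\theta)-Q_i\theta$ is $\omega$-Lipschitz on that ball. **The choice $\omega=\mu$ is always valid**, with $Q_i=0$. If the $\nabla^2s_i$ are $\zeta$-Lipschitz, then $\omega=\zeta\delta$ is valid. Set

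$$
\kappa=\alpha\beta\omega,\qquad \ell=\mu(1+\alpha\mu)^2+\lambda\mu_r .
$$

The epoch starting at $x$ works on a surrogate $\Phi_x$, defined by

$$
\begin{aligned}
M_x(\theta)&=F(x)+\sum_iw_i\langle v_i(x),\phi_i(\theta)-\phi_i(x)\rangle+\langle\nabla R(x),\theta-x\rangle,\\
\Phi_x(\theta)&=\mathbb E_\xi\,M_x(\theta+\rho W(x)\xi).
\end{aligned}
$$

The first lemma shows that this surrogate is smooth with a constant that does not depend on $n$.

**Lemma 1.** *Under Assumptions 1–2, the following hold for $x\in\mathcal S$ and $\theta\in\mathbb B(x,\rho)$, where the $Q_i$ correspond to the ball $\mathbb B(x,\delta)$.*

*(a) $\nabla\Phi_x(\theta)=\nabla R(x)+\sum_iw_i\big(v_i-\alpha\mathbb EH_i(\theta,\xi)\big)$, and $\|H_i(\theta,\xi)-Q_iv_i\|\le\omega\|v_i\|$.*

*(b) $\nabla\Phi_x$ is $L$-Lipschitz on $\mathbb B(x,\rho)$, with $L=4\kappa\sqrt I/\rho$.*

*(c) $\operatorname{dist}(\nabla\Phi_x(\theta),\partial_\delta F(x))\le\ell\delta$.*

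*Proof.* See Appendix A. ∎

The surrogate changes between epochs, so we measure progress by the potential $P(x)=\Phi_x(x)$.

**Lemma 2.** *Under Assumptions 1–2, for $x\in\mathcal S$ and $y\in\mathbb B(x,\rho)$,*

$$
|P(x)-F(x)|\le\kappa\rho,\qquad F(y)\le\Phi_x(y)+\kappa\rho+\ell\rho^2,\qquad P(y)\le\Phi_x(y)+3\ell\rho^2 .
$$

*Proof.* The key fact is that $U\mapsto W$ is nonexpansive in the Frobenius norm, regardless of the conditioning of $U$. See Appendix B. ∎

We can now state the main result.

**Theorem 1 (Convergence and Communication Complexity).** *Let Assumptions 1–2 hold, let $p\in(0,1)$, and let $\delta\le\min\{\epsilon/(32\ell),\Delta/\kappa,\Delta/\epsilon\}$. Run Algorithm 1 with*

$$
N=\Big\lfloor\frac{16\Delta}{\delta\epsilon}\Big\rfloor+1,\qquad K=\Big\lceil2I^{1/4}\sqrt{\kappa/\gamma}\Big\rceil,\qquad B=\Big\lceil\frac{8\kappa^2}{\gamma^2K}\log\frac{8NK}p\Big\rceil .
$$

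*(i) With probability at least $1-p$, the output lies in $\mathcal S$ and is $(\delta,\epsilon)$-stationary for (1). The number of rounds is at most*

$$
N(2K+1)=O\!\left(\frac{\Delta}{\delta\epsilon}+\frac{I^{1/4}\,\Delta\sqrt\kappa}{\delta\,\epsilon^{3/2}}\right). \tag{5}
$$

*Each node evaluates $O\big(NK+\Delta\kappa^2\delta^{-1}\epsilon^{-3}\log(NK/p)\big)$ gradients and no Hessians. All hidden constants are absolute.*

*(ii) Repeat the algorithm from $\theta^0$ with admissible $(\delta_j,\epsilon_j)\to0$ and $\sum_jp_j<\infty$. Almost surely, every limit point $\theta^*$ of the outputs satisfies $0\in\partial F(\theta^*)$. If the $s_i$ are $C^2$, this means $\nabla F(\theta^*)=0$. A limit point exists almost surely if $\mathcal S$ is bounded.*

*Proof.* Each epoch either certifies stationarity or lowers $P$ by $\delta\epsilon/8$. See Appendix C. ∎

Some condition is needed for a stationary limit point to exist, also in [1, Theorem 1(i)]. For $\lambda=0$, $s_i=0$ and $q_i(\theta)=\log(1+e^\theta)$, there is no stationary point at all.

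If the broadcast of $W$ is charged as $I$ rounds, (5) increases by $NI$. This does not change its order when $I\le(\kappa/\epsilon)^{2/3}$. For a radius larger than Theorem 1 permits, one can run the algorithm with an admissible radius, since $\partial_\delta F$ grows with $\delta$.

When $\kappa$ is small, the algorithm reduces to normalized gradient descent and recovers the bound of [1].

**Corollary 1.** *Let Assumptions 1–2 hold and let every $\nabla^2s_i$ be $\zeta$-Lipschitz. Take $\delta=\gamma/(\ell+\alpha\beta\zeta)$, $K=B=1$ and $N$ as above, and replace the random samples by $\xi=0$ and $\varsigma=0$. Then Algorithm 1 deterministically finds an $\epsilon$-FOSP in $O(1+\Delta(\ell+\alpha\beta\zeta)\epsilon^{-2})$ rounds. In each round, a node uses four gradient evaluations and $O(n)$ arithmetic and communication.*

*Proof.* See Appendix D. ∎

### 4.2 Lower Bound on the Communication Complexity

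We use a distributed form of the zero-respecting model [11, 17, 18], with $\theta^0=0$ and $\lambda=0$. Each party has a set of *known coordinates*, initially empty. Between rounds, node $i$ may evaluate $s_i$, $q_i$ and their gradients arbitrarily often, at possibly random points supported on its known coordinates. The supports of these gradients become known to it. A round merges the sets of all parties, and the output must be supported on known coordinates.

Message sizes are unrestricted. The model includes ADMM-FedMeta, Sub-FedMeta and gradient methods with any number of local steps.

**Theorem 2 (Lower Bound).** *There is an absolute constant $C$ with the following property. Let $I\ge2$, $\alpha,\beta,\Delta,\delta,\epsilon>0$ and $0<\omega\le\mu$. Put $\kappa=\alpha\beta\omega$, and suppose that*

$$
\Delta\ge C\delta\epsilon,\qquad \kappa\ge C\epsilon\log^3\frac{\Delta}{\delta\epsilon}.
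$$

*Then, in some dimension $n$, there is an instance of (1) with $F\in C^1$ that satisfies Assumptions 1–2 with these parameters, and on which every zero-respecting protocol needs at least*

$$
\frac{\Delta\sqrt\kappa}{C\,\delta\,\epsilon^{3/2}}
$$

*rounds to output a $(\delta,\epsilon)$-stationary point with positive probability.*

*Proof.* We build a hard function from $\Theta(\Delta/(\delta\epsilon))$ blocks, each of which takes $\Theta(\sqrt{\kappa/\epsilon})$ rounds to traverse. We then write it as a partial derivative of smooth support losses. See Appendix E. ∎

Hence, for fixed $I\ge2$ and in the common range of the two theorems, the dimension-free communication complexity of zero-respecting protocols is $\Theta(\Delta\sqrt\kappa\,\delta^{-1}\epsilon^{-3/2})$.

**Corollary 2.** *Fix $I\ge2$ and $\alpha,\beta,\mu,\Delta>0$. Under Assumptions 1–2 alone, zero-respecting protocols need $\exp(\Omega(\epsilon^{-1/3}))$ rounds in the worst case to find an $\epsilon$-FOSP, even when $F\in C^1$.*

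*Proof.* An $\epsilon$-FOSP is $(\delta,\epsilon)$-stationary for every $\delta$. For small $\epsilon$, apply Theorem 2 with $\omega=\mu$ and with $\delta$ defined by $\log(\Delta/(\delta\epsilon))=(\kappa/(C\epsilon))^{1/3}$. ∎

## 5 Conclusion

We showed that regularized federated meta-learning does not need Lipschitz Hessians. Smoothing over the span of the nodes' query gradients gives a Hessian-free method with a dimension-free round complexity of order $\delta^{-1}\epsilon^{-3/2}$. This order is optimal for zero-respecting protocols.

Several questions remain open. We do not know whether the factor $I^{1/4}$ is necessary, or what the optimal rate is for $\delta\gg\epsilon/\ell$. The lower bound concerns rounds only and does not cover protocols outside the zero-respecting class. We have not evaluated the method experimentally.

# Appendix

## A Proof of Lemma 1

Both $F$ and $M_x$ are locally Lipschitz. By Rademacher's theorem, for almost every $\theta$,

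$$
\nabla(F-M_x)(\theta)=\sum_iw_i(\mathrm{Id}-\alpha\nabla^2s_i(\theta))(v_i(\theta)-v_i(x))+\nabla R(\theta)-\nabla R(x).
$$

Each $v_i(\cdot)$ is $\mu(1+\alpha\mu)$-Lipschitz, so this vector has norm at most $\ell\|\theta-x\|$. Consequently,

$$
F-M_x\text{ vanishes at }x\text{ and is }\ell r\text{-Lipschitz on }\mathbb B(x,r)\text{ for every }r>0. \tag{6}
$$

**(a)** Given $\xi^\perp$, the point $\xi$ is uniform on the chord $[\xi^-,\xi^+]$. Since $v_i=c_iWo_i$, integration along the chord gives

$$
\mathbb E\big[\langle v_i,\nabla s_i(\theta+\rho W\xi)\rangle\mid\xi^\perp\big]=c_i\,\frac{s_i(\theta+\rho W\xi^+)-s_i(\theta+\rho W\xi^-)}{2\rho\tau}.
$$

The gradient of the right side in $\theta$ is $H_i(\theta,\xi)$. The two evaluation points differ by $2\rho\tau v_i/c_i$, so $\|H_i\|\le\mu\|v_i\|$ for all $\theta$. Dominated convergence shows that $\Phi_x\in C^1$ and gives the gradient formula.

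For $\theta\in\mathbb B(x,\rho)$, both evaluation points lie in $\mathbb B(x,\delta)$. With $f_i(y)=\nabla s_i(y)-Q_iy$, we have

$$
H_i(\theta,\xi)-Q_iv_i=c_i\,\frac{f_i(\theta+\rho W\xi^+)-f_i(\theta+\rho W\xi^-)}{2\rho\tau}. \tag{7}
$$

The right side has norm at most $\omega\|v_i\|$.

**(b)** By (7), $H_i(\cdot,\xi)$ is $c_i\omega/(\rho\tau)$-Lipschitz on $\mathbb B(x,\rho)$. Let $V_k$ be the volume of the unit ball in $\mathbb R^k$, with $V_0=1$. The density of $\xi^\perp$ is $2\tau/V_I$. Using $\Gamma(a+\frac12)\le\sqrt a\,\Gamma(a)$, we get

$$
\mathbb E\frac1\tau=\frac{2V_{I-1}}{V_I}=\frac{2\,\Gamma(I/2+1)}{\sqrt\pi\,\Gamma((I+1)/2)}\le\sqrt{\frac{2(I+1)}\pi}\le\sqrt{2I}.
$$

By (2) and $x\in\mathcal S$, we have $\sum_iw_ic_i\le2\sqrt2\beta$. The Lipschitz constant of $\nabla\Phi_x$ is therefore at most $4\alpha\beta\omega\sqrt I/\rho$.

**(c)** By continuity, we may assume $\|\theta-x\|<\rho$. Fix a unit vector $e$ and put $m(e)=\max_{g\in\partial_\delta F(x)}\langle g,e\rangle$. For small $r>0$ and every $\xi$, the segment from $\theta+\rho W\xi$ to $\theta+\rho W\xi+re$ lies in $\mathbb B(x,\delta)$.

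Lebourg's mean value theorem [21, Theorem 2.3.7] says that the increment of $F$ along this segment equals $r\langle g,e\rangle$ for a Clarke subgradient $g$ at one of its points. By (6), the increment of $M_x$ is then at most $r(m(e)+\ell\delta)$. Taking expectations and letting $r\to0$ gives

$$
\langle\nabla\Phi_x(\theta),e\rangle\le m(e)+\ell\delta .
$$

This holds for every unit $e$, so $\nabla\Phi_x(\theta)$ belongs to the compact convex set $\partial_\delta F(x)+\mathbb B(0,\ell\delta)$. ∎

## B Proof of Lemma 2

For $v=(v_1,\dots,v_I)$, define

$$
E(\theta;v,W)=-\alpha\sum_iw_i\,\mathbb E\langle v_i,\nabla s_i(\theta+\rho W\xi)-\nabla s_i(\theta)\rangle .
$$

Since $\mathbb E\xi=0$, we have $\Phi_x(\theta)=M_x(\theta)+E(\theta;v(x),W(x))$. For the same reason, $\nabla s_i$ may be replaced in $E$ by the function $f_i$ of Appendix A. Hence $|\Phi_x-M_x|\le\kappa\rho$ on $\mathbb B(x,\rho)$. Together with (6), this proves the first two inequalities.

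For the third, let $A,A'$ be symmetric matrices with orthonormal eigenvectors $a_j,a'_k$ and eigenvalues $\lambda_j,\lambda'_k$. For any 1-Lipschitz $f:\mathbb R\to\mathbb R$,

$$
\|f(A)-f(A')\|_F^2=\sum_{j,k}(f(\lambda_j)-f(\lambda'_k))^2\langle a_j,a'_k\rangle^2\le\|A-A'\|_F^2 .
$$

The function $f(r)=r/\sqrt{1+r^2}$ is 1-Lipschitz and maps $\left(\begin{smallmatrix}0&U\\U^\top&0\end{smallmatrix}\right)$ to $\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$. Also, $u_i$ is the projection of $v_i/\beta$ onto the unit ball. Therefore

$$
\|W(y)-W(x)\|_F\le\|U(y)-U(x)\|_F\le\sqrt I\,\mu(1+\alpha\mu)\rho/\beta .
$$

Since $\mathbb E\xi\xi^\top=\mathrm{Id}/(I+2)$, it follows that $\mathbb E\|(W(y)-W(x))\xi\|\le\mu(1+\alpha\mu)\rho/\beta$. We now change the two arguments of $E$ in turn:

$$
\begin{aligned}
|E(y;v(y),W(y))-E(y;v(x),W(y))|&\le\alpha\mu\rho\cdot\mu(1+\alpha\mu)\rho\le\ell\rho^2,\\
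|E(y;v(x),W(y))-E(y;v(x),W(x))|&\le\alpha\beta\mu\rho\cdot\mu(1+\alpha\mu)\rho/\beta\le\ell\rho^2 .
\end{aligned}
$$

Finally, $P(y)=F(y)+E(y;v(y),W(y))$, and $F(y)\le M_x(y)+\ell\rho^2$ by (6). This proves the third inequality. The argument does not require $y\in\mathcal S$. ∎

## C Proof of Theorem 1

We first analyze a single epoch.

**Lemma 3.** *Suppose an epoch starts at $x\in\mathcal S$. Conditionally on the past, with probability at least $1-p/N$,*

$$
\operatorname{dist}(0,\partial_\delta F(x))\le\|\bar g\|+2\gamma,\qquad \Phi_x(y_K)\le P(x)-\rho\|\bar g\|+6\gamma\rho . \tag{8}
$$

*Proof.* All the points $y_k+\varsigma z_k$ and $y_k+\varsigma d_k$ with $k<K$ lie in $\mathbb B(x,\rho)$. By Lemma 1(a), $\mathrm{Query}(y_k,d)$ has conditional mean

$$
G_k(d)=\int_0^1\nabla\Phi_x(y_k+\varsigma d)\,d\varsigma .
$$

By Lemma 1(b), $G_k$ is $L/2$-Lipschitz on $\mathbb B(0,\rho/K)$. Write $r_k=g_k-G_k(d_k)$ and $r'_k=h_k-G_k(z_k)$.

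*Sampling errors.* We use [22, Theorem 3.5]: martingale differences in a Hilbert space with $\|X_j\|\le a_j$ satisfy

$$
\Pr\Big(\Big\|\sum_j X_j\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_j a_j^2}\Big).
$$

By Lemma 1(a), one sample at node $i$ contributes a martingale difference of norm at most $2\alpha w_i\omega\|v_i\|/B$. Over one query, the squares of these bounds sum to at most $4\kappa^2/B$. Moreover, $d_k$ is fixed before the samples for $g_k$ are drawn, and $\|d_k\|\le\rho/K$. Thus each of the $2K+2$ inequalities

$$
\|r_k\|\le\gamma\sqrt K,\quad\|r_k'\|\le\gamma\sqrt K,\quad\Big\|\sum_kr_k\Big\|\le\gamma K,\quad\Big|\sum_k\langle r_k,d_k\rangle\Big|\le\gamma\rho \tag{9}
$$

fails with probability at most $2\exp(-\gamma^2KB/(8\kappa^2))\le p/(4NK)$. All of them hold with probability at least $1-p/N$, and we assume this from now on.

*Stationarity.* By Lemma 1(c) and convexity, $\frac1K\sum_kG_k(d_k)$ is within $\ell\delta\le\gamma$ of $\partial_\delta F(x)$. By (9), it is within $\gamma$ of $\bar g$. This proves the first part of (8).

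*Descent.* For $\|u\|\le\rho/K$, the two projections in (4) give

$$
\begin{aligned}
2\eta\langle g_k,z_{k+1}-u\rangle&\le\|z_k-u\|^2-\|z_{k+1}-u\|^2-\|z_{k+1}-z_k\|^2,\\
2\eta\langle h_k,d_k-z_{k+1}\rangle&\le\|z_{k+1}-z_k\|^2-\|d_k-z_{k+1}\|^2-\|d_k-z_k\|^2 .
\end{aligned}
$$

Add these to $2\eta\langle g_k-h_k,d_k-z_{k+1}\rangle\le\eta^2\|g_k-h_k\|^2+\|d_k-z_{k+1}\|^2$ to obtain

$$
2\eta\langle g_k,d_k-u\rangle\le\|z_k-u\|^2-\|z_{k+1}-u\|^2+\eta^2\|g_k-h_k\|^2-\|d_k-z_k\|^2 .
$$

By (9), $\|g_k-h_k\|^2\le\frac{L^2}2\|d_k-z_k\|^2+8\gamma^2K$. The choice of $K$ gives $\eta L\le1$. Summing over $k$ yields

$$
\sum_k\langle g_k,d_k-u\rangle\le\frac{\rho^2}{2\eta K^2}+4\eta\gamma^2K^2=\frac92\gamma\rho .
$$

Choose $u$ so that $-\sum_k\langle g_k,u\rangle=\rho\|\bar g\|$. By the fundamental theorem of calculus and (9),

$$
\Phi_x(y_K)-\Phi_x(x)=\sum_k\langle g_k-r_k,d_k\rangle\le-\rho\|\bar g\|+\frac{11}2\gamma\rho .
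$$

This proves the second part of (8). ∎

**Part (i).** With probability at least $1-p$, (8) holds in every epoch that starts in $\mathcal S$. We work on this event and show by induction that every $\theta^t$ satisfies $\theta^t\in\mathcal S$ and $P(\theta^t)\le P(\theta^0)-t\delta\epsilon/8$. This is clear for $t=0$.

Suppose it holds for $x=\theta^t$ and the epoch does not stop. Then $\|\bar g\|>16\gamma$, so $\Phi_x(\theta^{t+1})\le P(x)-10\gamma\rho$. Since $\ell\rho\le\gamma/2$, Lemma 2 gives

$$
\begin{aligned}
P(\theta^{t+1})&\le P(\theta^t)-8\gamma\rho=P(\theta^t)-\delta\epsilon/8,\\
F(\theta^{t+1})&\le P(\theta^t)+\kappa\rho\le F(\theta^0)+2\kappa\rho\le F(\theta^0)+\Delta .
\end{aligned}
$$

This completes the induction.

Lemma 2 also gives $P(\theta^0)-P(\theta^t)\le\Delta+2\kappa\rho\le2\Delta$. Because $N\delta\epsilon/8>2\Delta$, one of the $N$ epochs must stop. By (8), its output $x$ satisfies $\operatorname{dist}(0,\partial_\delta F(x))\le18\gamma<\epsilon$. An epoch uses $2K+1$ rounds and $2+4KB$ gradient evaluations per node, which gives the stated counts.

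**Part (ii).** By the Borel–Cantelli lemma, almost surely all but finitely many outputs $x_j$ lie in $\mathcal S$ and are $(\delta_j,\epsilon_j)$-stationary. In particular, a limit point exists if $\mathcal S$ is bounded.

Suppose $x_j\to\theta^*$ along a subsequence, and let $r>0$. The map $\partial F$ is upper semicontinuous with compact convex values [21, Propositions 2.1.2 and 2.1.5]. Hence $\partial_{\delta_j}F(x_j)\subseteq\partial F(\theta^*)+\mathbb B(0,r)$ for large $j$ in the subsequence. It follows that $\operatorname{dist}(0,\partial F(\theta^*))\le r$ for every $r>0$. If the $s_i$ are $C^2$, then $F\in C^1$ and $\partial F=\{\nabla F\}$. ∎

## D Proof of Corollary 1

Take $\omega=\zeta\delta$ and $Q_i=\nabla^2s_i(x)$, so that $\kappa+\ell\delta=\gamma$. For $\xi=0$ and $\varsigma=0$, the evaluation points in (3) are $x\pm\rho v_i/c_i$. Node $i$ can compute them without $W$. Both queries in (4) return the same vector $g$, so an epoch needs only one round, in which node $i$ sends $v_i-\alpha H_i(x,0)$.

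Let $x\in\mathcal S$. By (7), $\|g-\nabla F(x)\|\le\kappa$. On $\mathbb B(x,\delta)$ we have $\|\nabla M_x-\nabla F(x)\|\le\kappa$. By (6), it follows that $\|\nabla F-g\|\le2\kappa+\ell\delta\le2\gamma$ on this ball.

If the epoch stops, then $\|\nabla F(x)\|\le18\gamma<\epsilon$. Otherwise $\|g\|>16\gamma$, the step is $-\rho g/\|g\|$, and $F$ decreases by at least $14\gamma\rho>\delta\epsilon/8$. So the iterates stay in $\mathcal S$, and at most $8\Delta/(\delta\epsilon)<N$ epochs fail to stop. ∎

## E Proof of Theorem 2

Auxiliary notation in this appendix is local, and all $O(\cdot)$ constants are absolute. Fix integers $J\ge1$ and $m\ge2$ with $m^2\ge J^3$, and put $T=2^J$.

### E.1 The hard function

**Chains.** The vector $x$ consists of $T$ consecutive blocks $(a_j,x_{j,1},\dots,x_{j,m-1},b_j)$. With the conventions $x_{j,0}=a_j/\sqrt m$ and $x_{j,m}=b_j/\sqrt m$, define

$$
(Ax)_{j,k}=x_{j,k}-x_{j,k-1},\qquad 1\le k\le m .
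$$

We call the rows of $A$ *links* and number them $1,\dots,mT$ in order. Let $A_1$ consist of the odd links and $A_2$ of the even links. We need three bounds:

$$
\|A\|\le2,\qquad |a_j-b_j|\le m\|Ax\|,\qquad \|u\|\le2m\|A^\top u\|\ \text{ for all }u. \tag{10}
$$

The first holds because each row and column has at most two nonzero entries, each of modulus at most one. The second follows by telescoping and the Cauchy–Schwarz inequality. For the third, solve $Ax=u$ with all $a_j=0$. Writing $u_j$ for block $j$ of $u$, we get $|x_{j,k}|\le\sqrt m\|u_j\|$ and $|b_j|\le m\|u_j\|$. Hence $\|x\|\le2m\|u\|$, and the bound follows from $\|u\|^2=\langle A^\top u,x\rangle$.

Let $\pi_j$ equal $(1,m^{-1/2},\dots,m^{-1/2},1)$ on block $j$ and zero elsewhere. Then $A\pi_j=0$ and $\|\pi_j\|^2\le3$.

**The tree.** Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $0\le k<J$, set

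$$
\nu_k=1+2^k/J,\qquad r_0=15,\qquad r_{k+1}=2r_k+7\nu_k .
$$

Then $r_k/2^k\le15+7+\frac72\le26$ for all $k\le J$. Define

$$
\psi(a)=\int_{-\infty}^a\sigma(y+6)\,\sigma(9-y)\,dy,\qquad \psi_k(b)=\int_{-\infty}^b\sigma(y)\,\sigma(7-y/\nu_k)\,dy,
$$

$$
\sigma_k(b)=\sigma\big((b-3)/\nu_k\big),\qquad \varphi_k=r_k\sigma_k+\psi_k .
$$

Thus $0\le\psi\le15$ and $\psi'=1$ on $[-5,8]$. Likewise $0\le\psi_k\le7\nu_k$ and $\psi_k'=1$ on $[1,6\nu_k]$.

Let $G_0(a)=\psi(a)$. For disjoint tuples of variables $z,z'$, let

$$
G_{k+1}(z,b,z')=(1-\sigma_k(b))\,G_k(z)+\sigma_k(b)\,G_k(z')+\varphi_k(b). \tag{11}
$$

We evaluate $G_J$ at $(a_1,b_1,a_2,\dots,b_{T-1},a_T)$. It is a soft binary decision tree with leaves $a_j$ and gates $b_j$. By induction, $0\le G_k\le r_k$. Hence

$$
\partial_bG_{k+1}=\sigma_k'(b)\big(r_k+G_k(z')-G_k(z)\big)+\psi_k'(b)\ge\psi_k'(b), \tag{12}
$$

and $G_J$ is nondecreasing in every variable.

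**The function.** Let $\Lambda(y)=\frac12\|y\|^2$ for $\|y\|\le6$ and $\Lambda(y)=6\|y\|-18$ otherwise. Its gradient is the projection onto $\mathbb B(0,6)$. With $a_-=(\min\{a_j,0\})_j$, put

$$
f(x)=-G_J+\Lambda(a_-)+m^2\Lambda(A_1x)+m^2\Lambda(A_2x).
$$

Then $f\in C^1$, $f(0)\le0$ and $f\ge-26T$.

**Lemma 4.** *If $b_T=0$, every $g\in\partial_1f(x)$ has $\|g\|>1/2$.*

*Proof.* We first note that, for a fixed vector $y$ and a random vector $y'$ with $\|y'-y\|\le2$,

$$
\|\mathbb E\nabla\Lambda(y')\|<2\quad\Longrightarrow\quad\|y\|<4. \tag{13}
$$

Indeed, if $\|y\|\ge4$, then

$$
\Big\langle\nabla\Lambda(y'),\frac y{\|y\|}\Big\rangle\ge(\|y\|-2)\min\Big\{1,\frac6{\|y\|+2}\Big\}\ge2 .
$$

Write $g=\mathbb E\nabla f(x')$ for a random $x'\in\mathbb B(x,1)$, and suppose that $\|g\|\le1/2$. Decompose $g=g^0+m^2A^\top u$. Here $g^0$ comes from $-G_J+\Lambda(a_-)$, and $u$ has parts $\mathbb E\nabla\Lambda(A_1x')$ and $\mathbb E\nabla\Lambda(A_2x')$.

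Both contributions to $g^0$ are entrywise nonpositive and supported on the coordinates $a_j,b_j$. Since $A\pi_j=0$,

$$
\|g^0\|^2\le\sum_j\langle g^0,\pi_j\rangle^2=\sum_j\langle g,\pi_j\rangle^2\le3\|g\|^2<1 .
$$

So each contribution has norm less than one. In particular,

$$
\|\mathbb E\nabla G_J(x')\|<1, \tag{14}
$$

and (13) gives $\|a_-\|<4$.

Next, $\|m^2A^\top u\|\le3/2$, so $\|u\|\le3/m<2$ by (10). By (13), $\|A_ix\|<4$ for $i=1,2$. Hence $\|A_ix'\|\le6$ throughout the ball, and $u=A\,\mathbb Ex'$. Now (10) gives $|\mathbb Ea_j'-\mathbb Eb_j'|\le3$. Therefore

$$
-4<a_j\le b_j+5\quad\text{for all }j. \tag{15}
$$

We now walk down the tree from its root. At a gate $b$ that uses $\sigma_k$, there are three cases.

- If $b\le2$, then $\sigma_k=0$ throughout the ball, and we go left.
- If $b\ge4+\nu_k$, then $\sigma_k=1$ throughout the ball, and we go right.
- Otherwise $b'\in[1,5+\nu_k]\subseteq[1,6\nu_k]$ throughout the ball.

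Every subtree we reach enters $G_J$ with weight one on the whole ball. In the third case, (12) therefore gives $\partial_bG_J\ge1$ on the ball, contradicting (14). So the walk reaches a leaf $a_j$.

If $j<T$, then $b_j$ is the gate at which we last went left, so $b_j\le2$. If $j=T$, then $b_j=0$. In both cases (15) gives $a_j'\in[-5,8]$ throughout the ball. Thus $\partial_{a_j}G_J=1$ there, again contradicting (14). ∎

### E.2 Realization by smooth support losses

We add one scalar coordinate $t$. Fix a smooth, compactly supported function $X$ with $X(t)=t$ on $[-4,4]$. For $u\ge0$, let

$$
\Xi(u,t)=u(1+u)\,X\!\left(\frac t{1+u}\right).
$$

Then $\Xi(u,t)=ut$ for $|t|\le4$. The derivatives of order $j$ of $(r,t)\mapsto rX(t/r)$ are $O(r^{1-j})$. So those of $\Xi$ are $O((1+u)^{2-j})$ for $j=0,1,2$, uniformly in $t$.

For a function $\varphi\ge0$ with Lipschitz gradient, write $\widehat\varphi(x,t)=\Xi(\varphi(x),t)$. Suppose that, for some $\vartheta\ge1$,

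$$
\|\nabla\varphi\|^2+(1+\varphi)\|\nabla^2\varphi\|\le\vartheta^2\quad\text{almost everywhere}. \tag{16}
$$

Then $\nabla\widehat\varphi$ is locally Lipschitz, and the chain rule gives, almost everywhere,

$$
|\widehat\varphi|=O((1+\varphi)^2),\qquad\|\nabla\widehat\varphi\|=O(\vartheta(1+\varphi)),\qquad\|\nabla^2\widehat\varphi\|=O(\vartheta^2). \tag{17}
$$

Condition (16) holds with $\vartheta=O(1)$ for $\psi$. It also holds with $\vartheta=O(1)$ for $\Lambda(a_-)$ and $\Lambda(A_ix)$, because $\|\nabla^2\Lambda(y)\|\le\min\{1,6/\|y\|\}$.

For $\varphi_k$, it holds with $\vartheta=O(J)$. Indeed, $r_k\le26J\nu_k$ gives $\varphi_k'=O(J)$. For $b\le1$, both $\varphi_k$ and $\varphi_k''$ are $O(1)$. For $b\ge1$, we have $1+\varphi_k=O(J\nu_k)$ and $\varphi_k''=O(J/\nu_k)$. We also note that $1+\varphi_k=O(2^k)$.

In analogy with (11), set $S_0=\widehat\psi$ and

$$
S_{k+1}(z,b,z',t)=(1-\sigma_k(b))\,S_k(z,t)+\sigma_k(b)\,S_k(z',t)+\widehat{\varphi_k}(b,t).
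$$

Then $S_k=tG_k$ for $|t|\le4$. Define

$$
Y_1^0=-S_J+\widehat{\Lambda(a_-)}+m^2\widehat{\Lambda(A_1x)},\qquad Y_2=m^2\widehat{\Lambda(A_2x)} .
$$

**Lemma 5.** *There is an absolute constant $C_1\ge1$ such that $Y_1^0$ and $Y_2$ have $C_1m^2$-Lipschitz gradients.*

*Proof.* Let $n_j(k)$ be the supremum of the norm of the $j$-th derivative of $S_k$, so that $n_j(0)=O(1)$. The recursion takes a convex combination of two copies of $S_k$. The product rule and (17) therefore give

$$
\begin{aligned}
n_0(k+1)&\le n_0(k)+O(4^k),\\
n_1(k+1)&\le n_1(k)+O\big(n_0(k)/\nu_k+J2^k\big),\\
n_2(k+1)&\le n_2(k)+O\big(n_1(k)/\nu_k+n_0(k)/\nu_k^2+J^2\big).
\end{aligned}
$$

Since $1/\nu_k\le J2^{-k}$, we obtain in turn $n_0(k)=O(4^k)$, $n_1(k)=O(J2^k)$ and $n_2(J)=O(J^3)=O(m^2)$. The remaining terms of $Y_1^0$ and $Y_2$ are covered by (17). ∎

The function $\partial_t(Y_1^0+Y_2)$ is $2C_1m^2$-Lipschitz and equals $f(x)$ for $|t|\le4$. It is $C^1$, because $\Xi$ is smooth and its inner functions are $C^1$.

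To confine $t$, define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\max\{-1,\min\{t,1\}\}$. Put $M=2C_1m^2+1$ and

$$
Y_1=Y_1^0+M\int_0^t\chi,\qquad \bar F=\partial_t(Y_1+Y_2).
$$

Both $Y_i$ have $4C_1m^2$-Lipschitz gradients. Since $\chi(t)\ge\max\{|t|-1,0\}$, we have $\bar F(x,t)\ge f(x)$ everywhere. Hence

$$
\bar F(0)-\inf\bar F\le26T. \tag{18}
$$

Moreover,

$$
b_T=0\quad\Longrightarrow\quad\operatorname{dist}(0,\partial_1\bar F(x,t))>1/2. \tag{19}
$$

Indeed, if $|t|>2$, then $\operatorname{sign}(t)\,\partial_t\bar F\ge1$ on the unit ball around $(x,t)$. If $|t|\le2$, then $\bar F=f+M\chi$ on a neighborhood of that ball, and Lemma 4 applies to the $x$-component of the gradient.

Finally, we show that each $Y_i$ is blocked by the links of the other. For $1\le l\le mT$, let $E_l$ be the span of the coordinate $t$ and all coordinates of $x$ up to and including the left endpoint of link $l$.

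**Lemma 6.** *If link $l$ is not a row of $A_i$, then $\nabla Y_i$ maps $E_l$ into $E_l$.*

*Proof.* Fix a point of $E_l$, and let link $l$ lie in block $j$. The $x$-gradient of $\widehat\varphi$ is a scalar multiple of $\nabla\varphi$, and $\nabla\Lambda(y)$ is a scalar multiple of $y$.

The links before $l$ involve only coordinates in $E_l$, and the links after $l$ vanish at our point. This handles $\Lambda(A_ix)$. The derivative of $\Lambda(a_-)$ vanishes in every coordinate that is zero.

It remains to consider $S_J$. For $j\le j'<T$ we have $b_{j'}=0$, and $\sigma_k(0)=\sigma_k'(0)=\varphi_k'(0)=0$ for all $k$. So $\partial_{b_{j'}}S_J=0$. The leaf $a_{j'+1}$ lies in the right subtree of the gate $b_{j'}$, which has weight zero. So $\partial_{a_{j'+1}}S_J=0$ as well. These are all the variables of $S_J$ outside $E_l$. ∎

### E.3 Scaling and counting rounds

Let $T=2^J$ be the largest power of two with $52\delta\epsilon T\le\Delta$, and let $m=\lfloor\sqrt{\kappa/(16C_1\epsilon)}\rfloor$. For $C$ large enough, the hypotheses of the theorem give $J\ge1$, $m\ge2$ and $m^2\ge J^3$.

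Split the nodes into two groups, each of total weight $1/2$. With $\theta=(x,t)$, give the two groups the losses

$$
\begin{aligned}
s_1(\theta)&=\frac{4\epsilon\delta^2}{\alpha\beta}Y_1(\theta/\delta),& q_1(\theta)&=-\beta t,\\
s_2(\theta)&=-\frac{4\epsilon\delta^2}{\alpha\beta}Y_2(\theta/\delta),& q_2(\theta)&=\beta t .
\end{aligned}
$$

All gradients are Lipschitz with constant $16C_1m^2\epsilon/(\alpha\beta)\le\omega\le\mu$. So $\omega$ is valid with $Q_i=0$, and $\|v_i\|=\beta$ everywhere. In (1) with $\lambda=0$, the terms $\pm\beta t$ cancel, leaving

$$
F(\theta)=2\epsilon\delta\,\bar F(\theta/\delta).
$$

Thus $F\in C^1$, and $F(0)-\inf F\le\Delta$ by (18). By (19), no point with $b_T=0$ is $(\delta,\epsilon)$-stationary.

Initially all known coordinates lie in $E_1$, and $\nabla q_i$ always lies in $E_1$. Suppose that all known coordinates lie in $E_l$, with $l<mT$, at the start of a phase of local computation. By Lemma 6, the group that does not own link $l$ stays in $E_l$. The other group does not own link $l+1$, so it stays in $E_{l+1}$.

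A protocol with $r\le mT-2$ rounds has $r+1$ local phases. Its output therefore lies in $E_{r+2}\subseteq E_{mT}$, where $b_T=0$. This holds for every realization of its randomness. Hence at least

$$
mT-1=\Omega\!\left(\frac{\Delta\sqrt\kappa}{\delta\,\epsilon^{3/2}}\right)
$$

rounds are necessary. ∎
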